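\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Pathwise Convergence Proof for the Variance-Reduced Stochastic Quasi-Newton SQCQP Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the almost-sure subsequential Karush--Kuhn--Tucker (KKT) convergence theorem of Tiwari and Ansary for their variance-reduced stochastic quasi-Newton SQCQP method. A single run is followed from a late full-gradient refresh to the first small search direction. Merit descent forces this part of the path to be short, so the gradient estimator is still nearly exact at its end. No expectation, variance recursion, or quantitative KKT error bound is needed. Probability is used only to see that refreshes occur infinitely often, and the mini-batches may be arbitrary. A brief additional argument shows that almost surely every accumulation point is a KKT point, without the uniform lower bound on the step lengths previously required. The expected $O(\varepsilon^{-2})$ iteration bound is also recovered.
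\end{abstract}

\section{Introduction}
\label{sec:introduction}

Finite-sum objectives with deterministic nonlinear constraints are common in data-driven optimization. When the number of terms is large, the objective gradient is usually replaced by an estimate. A convergence proof must then find iterations at which two quantities are small together: the search direction and the error of the estimate from which it was computed.

Sequential quadratically constrained quadratic programming (SQCQP) computes its directions from quadratic models of both the objective and the constraints \cite{flt,solodov}. Inexpensive gradient estimates are supplied by recursive schemes such as SARAH \cite{sarah}, SPIDER \cite{spider}, and PAGE \cite{page}, whose mean-square error is controlled by the movement since the last full gradient. Almost-sure convergence of unconstrained PAGE is treated in \cite{condat}, and SARAH with reshuffled samples in \cite{beznosikov}. Variance reduction has been combined with sequential quadratic programming (SQP) in \cite{berahas}, and with an adaptive choice between SQP and SQCQP in \cite{ta-adaptive}.

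Recently, Tiwari and Ansary \cite{ta} introduced the VR-QN-SQCQP method, which combines PAGE, symmetric rank-one (SR1) curvature models, and an exact $L_1$ merit function. Their main theorem \cite[Theorem~4.1]{ta} states that, if the step lengths are not summable, the iterates almost surely have a KKT accumulation point. Their proof, the only one known to us, rests on three lemmas. The first bounds the total descent by a deterministic constant while the penalty varies. The second inserts this constant into a conditional variance recursion, sums the expectations, and applies Tonelli's theorem to show that the whole error sequence vanishes. The third estimates the KKT residual block by block.

The proof given here needs none of these three estimates. Instead of showing that the error is small at all late iterations, it selects iterations at which the error cannot be large, namely \emph{the first small direction after a refresh}. Since no expectation is taken, a run-dependent initial segment may be discarded, after which the penalty is constant. The KKT conditions are then obtained by passing to the limit in the subproblem.

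The device of bounding the distance to the first nearly stationary iterate by the decrease of a merit function is classical. It appears in trust-region theory \cite[Theorem~6.4.6]{cgt}, where it is usually attributed to Thomas, and closely related arguments are used for gradient methods with errors \cite{bt}, general stochastic methods \cite{lm}, and stochastic SQP \cite{fnmk}. In those works it improves a lower limit to a limit, and stochastic noise is controlled separately through moment assumptions. Our observation is that, when started at a refresh, the same device also controls the noise.

Three results are obtained. First, the main theorem of \cite{ta} is proved under a subset of its hypotheses (Lemma~\ref{lem:path} and Theorem~\ref{thm:main}, which together form the entire proof). Second, its conclusion is extended from one accumulation point to all of them (Corollary~\ref{cor:all}). Third, the complexity bound \cite[Theorem~4.2]{ta} is derived without the variance recursion (Theorem~\ref{thm:complexity}). The local curvature results of \cite{ta} are independent of these and are not considered.

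Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:algorithm} recalls the method. The proofs are given in Section~\ref{sec:convergence}, followed by closing comments in Section~\ref{sec:conclusion}.

\section{Preliminaries and Problem Formulation}
\label{sec:preliminaries}

The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{\ell=1}^N F_\ell(x)
\qquad\text{s.t.}\qquad h(x)=0,\quad c(x)\le0,
\end{equation}
where $h:\mathbb R^n\to\mathbb R^m$ and $c:\mathbb R^n\to\mathbb R^p$ have Jacobians $J_h$ and $J_c$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $[\cdot]^+$ for the componentwise positive part, and $\odot$ for the componentwise product.

\begin{definition}[KKT point]
A point $x$ is a KKT point of \eqref{eq:problem} if the residual
\[
\mathcal R(x,\lambda,\mu)=
\begin{bmatrix}
\nabla f(x)+J_h(x)^\top\lambda+J_c(x)^\top\mu\\
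h(x)\\
{[c(x)]^+}\\
\mu\odot c(x)
\end{bmatrix}
\]
vanishes for some $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$.
\end{definition}

The merit function with penalty $\rho>0$ is
\[
\Phi(x;\rho)=f(x)+\rho V(x),\qquad V(x)=\|h(x)\|_1+\|[c(x)]^+\|_1.
\]
At an iterate $x^k$, each constraint $r\in\{h_1,\dots,h_m,c_1,\dots,c_p\}$ is modelled by
\[
\widehat r^{\,k}(d)=r(x^k)+\nabla r(x^k)^\top d+\tfrac12d^\top C_r^kd
\]
with a symmetric matrix $C_r^k$. The gradient estimate is denoted by $g^k$, its error by $e^k=g^k-\nabla f(x^k)$, and the step by $s^k=x^{k+1}-x^k$.

\section{The Variance-Reduced Stochastic Quasi-Newton SQCQP Method}
\label{sec:algorithm}

The method of \cite[Algorithm~1]{ta} starts from $g^0=\nabla f(x^0)$ and a penalty $\rho_0>0$. With parameters $\gamma_\Phi>0$, $\sigma\in(0,1)$, and $\tau_\rho>1$, an accepted nonterminal iteration consists of the following steps.

\begin{enumerate}
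\item A direction $d^k$ and multipliers $\widehat\lambda^k\in\mathbb R^m$, $\widehat\mu^k\in\mathbb R^p_+$ are obtained by approximately solving the QCQP
\[
\min_d\ (g^k)^\top d+\tfrac12d^\top(G^k+\zeta_kI)d
\qquad\text{s.t.}\qquad \widehat h^k(d)=0,\quad \widehat c^{\,k}(d)\le0,
\]
where $G^k$ is symmetric and $\zeta_k\ge0$.

\item A trial penalty $\varrho_k$ is chosen. Trial and stored penalties are formed only by multiplying the current stored penalty by a nonnegative integer power of $\tau_\rho$, so
\begin{equation}\label{eq:grid}
\varrho_k\in\{\rho_0,\ \rho_0\tau_\rho,\ \rho_0\tau_\rho^2,\ \dots\}.
\end{equation}

\item The quantity $D_k=(g^k)^\top d^k+\varrho_kV'(x^k;d^k)$ and the new point $x^{k+1}=x^k+\alpha_kd^k$, with $\alpha_k\in(0,1]$ found by backtracking, are required to satisfy
\begin{equation}\label{eq:tests}
D_k\le-\gamma_\Phi\|d^k\|^2,\qquad
\Phi(x^{k+1};\varrho_k)\le\Phi(x^k;\varrho_k)+\sigma\alpha_kD_k.
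\end{equation}

\item A number $u_k\sim\operatorname{Unif}[0,1]$ is drawn and, for a mini-batch $\mathcal B^k$ of size $b_{\mathrm s}$,
\begin{equation}\label{eq:page}
g^{k+1}=
\begin{cases}
\nabla f(x^{k+1}),&u_k\le p_{\mathrm{ref}},\\[1mm]
g^k+\dfrac1{b_{\mathrm s}}\displaystyle\sum_{\ell\in\mathcal B^k}\bigl[\nabla F_\ell(x^{k+1})-\nabla F_\ell(x^k)\bigr],&u_k>p_{\mathrm{ref}}.
\end{cases}
\end{equation}

\item The SR1 matrices $G^k$ and $C_r^k$, the stored multipliers, and the stored penalty are updated. The formulas play no further role here.
\end{enumerate}

A rejected direction may be recomputed, possibly after increasing $\zeta_k$ or resetting $g^k$ to $\nabla f(x^k)$. All symbols refer to the attempt that is finally accepted. We call $t$ a \emph{refresh index}, and $x^t$ a \emph{refresh iterate}, if $e^t=0$.

\section{Convergence Analysis}
\label{sec:convergence}

The hypotheses are labelled as in \cite{ta}, and only the parts that are used are listed.

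\begin{assumption}[Regularity and globalization]\label{ass:global}
The run consists of infinitely many accepted iterations and has the following properties.
\begin{enumerate}
\item[(G1)] All iterates lie in a compact set $\mathcal K$, near which $f$, $h$, and $c$ are continuously differentiable. Each $\nabla F_\ell$ is $L_F$-Lipschitz on $\mathcal K$.
\item[(G2)] The sequences $G^k$, $C_r^k$, $\zeta_k$, $\widehat\lambda^k$, and $\widehat\mu^k\ge0$ are bounded.
\item[(G3)] The tests \eqref{eq:tests} hold, and hence
\begin{equation}\label{eq:descent}
\sigma\gamma_\Phi\,\alpha_k\|d^k\|^2\le\Phi(x^k;\varrho_k)-\Phi(x^{k+1};\varrho_k).
\end{equation}
\item[(G4)] $\varrho_k\le\overline\varrho<\infty$ and $\sum_k|\varrho_{k+1}-\varrho_k|\le B_{\mathrm{tr}}<\infty$.
\item[(G5)] $p_{\mathrm{ref}}\in(0,1]$, and $u_k$ is independent of the history up to and including the computation of $x^{k+1}$.
\end{enumerate}
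\end{assumption}

Assumption~1 of \cite{ta} also requires second derivatives, Lipschitz constraint gradients, conditionally independent mini-batches, and a recursion for the conditional mean of $\|e^{k+1}\|^2$. None of these is needed below.

The KKT residual of the QCQP at a direction $d$, when the gradient error is $e$, is
\[
\widehat{\mathcal R}_k(d,e)=
\begin{bmatrix}
\nabla f(x^k)+e+(G^k+\zeta_kI)d+\sum_i\widehat\lambda_i^k\nabla\widehat h_i^k(d)+\sum_j\widehat\mu_j^k\nabla\widehat c_j^{\,k}(d)\\
\widehat h^k(d)\\
{[\widehat c^{\,k}(d)]^+}\\
\widehat\mu^k\odot\widehat c^{\,k}(d)
\end{bmatrix}.
\]
By inspection,
\begin{equation}\label{eq:origin}
\widehat{\mathcal R}_k(0,0)=\mathcal R(x^k,\widehat\lambda^k,\widehat\mu^k).
\end{equation}
As in \cite{ta}, let $\delta_k$ bound the Euclidean norm of the first block of $\widehat{\mathcal R}_k(d^k,e^k)$ and the maximum norms of its other three blocks.

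\begin{assumption}[Relative QCQP accuracy]\label{ass:accuracy}
For some $\kappa_\delta>0$ and all large $k$,
\[
\delta_k\le\kappa_\delta\frac{\|d^k\|^2}{1+\|d^k\|}.
\]
\end{assumption}

\subsection{The First Small Direction after a Refresh}

The following lemma is a deterministic statement about one run.

\begin{lemma}[Short path from a refresh]\label{lem:path}
Suppose that a run satisfies (G1), (G3), (G4), and $\sum_k\alpha_k=\infty$. Let $\varepsilon>0$. Then, for every sufficiently large refresh index $t$, there is $k\ge t$ such that
\[
\|d^k\|\le\varepsilon,\qquad\|x^k-x^t\|\le\varepsilon,\qquad\|e^k\|\le2L_F\varepsilon.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grid}, each change of $\varrho_k$ has size at least $\rho_0(\tau_\rho-1)$, so (G4) makes $\varrho_k$ eventually constant. From then on \eqref{eq:descent} telescopes, and $\Phi\ge\min_{\mathcal K}f$ gives $\sum_j\alpha_j\|d^j\|^2<\infty$.

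Let $t$ be a refresh index so large that $\sum_{j\ge t}\alpha_j\|d^j\|^2\le\varepsilon^2$. Since $\sum_{j\ge t}\alpha_j=\infty$, there is a first index $k\ge t$ with $\|d^k\|\le\varepsilon$. For $t\le j<k$ we have $\|d^j\|>\varepsilon$, and therefore
\begin{equation}\label{eq:length}
\|x^k-x^t\|\le\sum_{j=t}^{k-1}\|s^j\|=\sum_{j=t}^{k-1}\alpha_j\|d^j\|
\le\frac1\varepsilon\sum_{j=t}^{k-1}\alpha_j\|d^j\|^2\le\varepsilon.
\end{equation}
In each step, either the error is reset to zero, or the estimate \eqref{eq:page} and the true gradient each move by at most $L_F\|s^j\|$. In both cases,
\begin{equation}\label{eq:drift}
\|e^{j+1}\|\le\|e^j\|+2L_F\|s^j\|.
\end{equation}
As $e^t=0$, it follows from \eqref{eq:length} that $\|e^k\|\le2L_F\varepsilon$.
\end{proof}

\subsection{Convergence to KKT Points}

\begin{theorem}[Almost-sure subsequential KKT convergence]\label{thm:main}
Let Assumptions~\ref{ass:global} and~\ref{ass:accuracy} hold, and let $\sum_k\alpha_k=\infty$. Then, almost surely,
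\[
\liminf_{k\to\infty}\|d^k\|=0
\]
and $\{x^k\}$ has a KKT accumulation point. More precisely, both conclusions hold on every such run with infinitely many refresh indices, and every accumulation point of its refresh iterates is a KKT point.
\end{theorem}

\begin{proof}
By (G5), almost surely $u_k\le p_{\mathrm{ref}}$ infinitely often, so there are infinitely many refresh indices. Fix such a run. Its refresh iterates have an accumulation point by compactness; let $x^\star$ be any one. Lemma~\ref{lem:path}, applied with $\varepsilon=1,\frac12,\frac13,\dots$ at ever later refresh iterates tending to $x^\star$, yields a subsequence along which
\[
x^k\to x^\star,\qquad d^k\to0,\qquad e^k\to0.
\]
In particular, $\liminf_k\|d^k\|=0$. By (G2), we may also assume that $(\widehat\lambda^k,\widehat\mu^k)\to(\lambda^\star,\mu^\star)$ with $\mu^\star\ge0$.

Each entry of $\widehat{\mathcal R}_k(d,e)$ is a polynomial of degree at most two in $(d,e)$, or the positive part of one, and its coefficients are bounded in $k$ by (G1)--(G2). Hence, along the subsequence,
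\[
\mathcal R(x^\star,\lambda^\star,\mu^\star)
=\lim\widehat{\mathcal R}_k(0,0)
=\lim\widehat{\mathcal R}_k(d^k,e^k)=0.
\]
The first equality follows from \eqref{eq:origin} and continuity. The last holds because $\delta_k\to0$ along the subsequence, by Assumption~\ref{ass:accuracy}.
\end{proof}

This completes the proof of \cite[Theorem~4.1]{ta}. The remaining results are supplements to it.

\begin{remark}[Sampling and refresh rules]
The proof applies to arbitrary mini-batches, including cyclic and adversarial ones, and to any rule that refreshes infinitely often, however long the gaps. The geometric rule \eqref{eq:grid} is also inessential: for arbitrary positive penalties satisfying (G4), the first paragraph of the proof of Lemma~\ref{lem:path} can be replaced by the summation \eqref{eq:T} below.
\end{remark}

The next conclusion is obtained in \cite[Corollary~4.1]{ta} only under the additional hypothesis that $\alpha_k\ge\underline\alpha>0$ for large $k$.

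\begin{corollary}[All accumulation points]\label{cor:all}
Under the hypotheses of Theorem~\ref{thm:main}, almost surely every accumulation point of $\{x^k\}$ is a KKT point.
\end{corollary}

\begin{proof}
We use the standard conditional Borel--Cantelli argument. Fix an integer $t$ and an open ball $U$ with rational centre and radius. Whether $x^{k+1}\in U$ is decided before $u_k$ is drawn. By (G5) and induction on $q$, the probability that there are at least $q$ indices $k\ge t$ with $x^{k+1}\in U$, and that $u_k>p_{\mathrm{ref}}$ at each of the first $q$ of them, is at most $(1-p_{\mathrm{ref}})^q$. Let $q\to\infty$ and take the countable union over $(t,U)$. Almost surely, every such ball that is visited infinitely often is visited at infinitely many refresh indices. Every accumulation point of $\{x^k\}$ is then an accumulation point of the refresh iterates, and Theorem~\ref{thm:main} applies.
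\end{proof}

\subsection{Uniform Step Lengths and Complexity}

A bound in expectation requires estimates that are uniform over runs. The next proof therefore keeps the outline of \cite[Theorem~4.2]{ta}, and its first step is the computation of \cite[Lemma~4.1]{ta}. The variance recursion is replaced by \eqref{eq:drift}, and the blockwise residual estimates by \eqref{eq:origin}. Put $\mathcal E_k=\|\mathcal R(x^k,\widehat\lambda^k,\widehat\mu^k)\|$.

\begin{theorem}[Expected KKT complexity]\label{thm:complexity}
Suppose that, almost surely, Assumptions~\ref{ass:global} and~\ref{ass:accuracy} and the bound $\alpha_k\ge\underline\alpha>0$ hold for all $k\ge k_0$, where $k_0$, $\mathcal K$, and all constants are deterministic. Then $\sum_{k\ge k_0}\mathbb E[\mathcal E_k^2]\le C_{\mathrm{rate}}$ for a deterministic $C_{\mathrm{rate}}<\infty$. Consequently, if $K>k_0$ and $R$ is uniform on $\{k_0,\dots,K-1\}$ and independent of the run, then
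\[
\min_{k_0\le k<K}\mathbb E[\mathcal E_k^2]\le\mathbb E[\mathcal E_R^2]\le\frac{C_{\mathrm{rate}}}{K-k_0},
\]
so $O(\varepsilon^{-2})$ outer iterations give $\mathbb E[\mathcal E_R^2]\le\varepsilon^2$.
\end{theorem}

\begin{proof}
Replacing $\varrho_k$ by $\varrho_{k+1}$ changes $\Phi(x^{k+1};\cdot)$ by at most $|\varrho_{k+1}-\varrho_k|\max_{\mathcal K}V$. Summing \eqref{eq:descent} and using $\alpha_k\le1$ therefore gives
\begin{equation}\label{eq:T}
\sum_{k\ge k_0}\|s^k\|^2\le\sum_{k\ge k_0}\alpha_k\|d^k\|^2\le T:=
\frac{\max_{\mathcal K}f-\min_{\mathcal K}f+(\overline\varrho+B_{\mathrm{tr}})\max_{\mathcal K}V}{\sigma\gamma_\Phi}.
\end{equation}

Let $\eta_k=\min\{1,\|e^k\|\}$. By \eqref{eq:page} and \eqref{eq:drift},
\[
\eta_{k+1}\le\mathbf 1_{\{u_k>p_{\mathrm{ref}}\}}\bigl(\eta_k+2L_F\|s^k\|\bigr),
\]
and the two factors on the right are independent by (G5). For the finite number $A_K=(\sum_{k=k_0}^K\mathbb E[\eta_k^2])^{1/2}$, Minkowski's inequality and $\eta_{k_0}\le1$ yield
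\[
A_K\le1+\sqrt{1-p_{\mathrm{ref}}}\,\bigl(A_K+2L_F\sqrt T\bigr).
\]
Since $1-\sqrt{1-p_{\mathrm{ref}}}\ge p_{\mathrm{ref}}/2$, we obtain $A_K\le A:=2(1+2L_F\sqrt T)/p_{\mathrm{ref}}$ for every $K$.

Finally, there is a deterministic $C$ such that
\begin{equation}\label{eq:residual}
\mathcal E_k\le C(\|d^k\|+\eta_k),\qquad k\ge k_0.
\end{equation}
Indeed, having uniformly bounded coefficients, the maps $\widehat{\mathcal R}_k$ are uniformly bounded and uniformly Lipschitz on $\{\|d\|\le1,\ \|e\|\le1\}$. If $(d^k,e^k)$ lies in this set, \eqref{eq:residual} follows from \eqref{eq:origin} and
$\|\widehat{\mathcal R}_k(d^k,e^k)\|\le\sqrt{1+m+2p}\;\kappa_\delta\|d^k\|$.
Otherwise $\|d^k\|+\eta_k\ge1$, and the uniform bound on $\mathcal E_k=\|\widehat{\mathcal R}_k(0,0)\|$ suffices.

Squaring \eqref{eq:residual} and summing the expectations proves the first claim with $C_{\mathrm{rate}}=2C^2(T/\underline\alpha+A^2)$. The second follows because $\mathbb E[\mathcal E_R^2]$ is the average of $\mathbb E[\mathcal E_k^2]$ over $k_0\le k<K$.
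\end{proof}

\begin{remark}[Dependence on the sampling parameters]
Because arbitrary mini-batches are allowed, this value of $C_{\mathrm{rate}}$ does not improve with $b_{\mathrm s}$. For independent uniform mini-batches, the variance recursion used in \cite{page,ta} gives a better dependence on $b_{\mathrm s}$ and $p_{\mathrm{ref}}$. The order $O(\varepsilon^{-2})$ is the same.
\end{remark}

\section{Conclusion and Future Scope}
\label{sec:conclusion}

Subsequential KKT convergence of VR-QN-SQCQP has been reduced to one deterministic fact: the path from a late refresh to the first small direction is short. This removes the moment analysis from the proof and the mini-batch assumptions from the theorem, and it leads to the KKT property of all accumulation points. As in \cite{ta}, the results remain conditional on bounded multipliers, penalties of bounded variation, and accepted step lengths that are not summable. Deriving these properties from constraint qualifications and explicit safeguards is a natural next step.

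\end{document}
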